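\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oh}{\widehat O}

\title{Exact Equilibria of Linear Fisher Markets\\ in Expected Time $n^{2.23}\,\mathrm{polylog}\,U$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that computes an exact equilibrium, both prices and allocation, of a linear Fisher market. For $n$ buyers, $n$ goods, and integer utilities and budgets of size at most $U$, its expected running time is $O(n^{2.23}\log^{O(1)}U)$. This bound charges long numbers by their length. For dense markets, the published bounds known to us are at least cubic in $n$, even if arithmetic has unit cost. If the matrix multiplication exponent is two, our bound becomes $n^{2+o(1)}\log^{O(1)}U$, which is almost linear in the number of entries of the utility matrix. The main tool is a sampling method that solves a dense minimum-cost flow problem with very long costs through a sequence of sparse problems with short costs.
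\end{abstract}

\section{Introduction}
A linear Fisher market consists of a set $B$ of buyers and a set $C$ of divisible goods, with one unit of each good. Buyer $i$ brings a budget $e_i$ and gets utility $u_{ij}$ per unit of good $j$. Throughout, $|B|,|C|\le n$, the budgets are integers in $[1,U]$, and the utilities are integers in $[0,U]$, where $n,U\ge2$. Every buyer and every good occurs in a pair with $u_{ij}>0$.

Given positive prices $p$, put $x_j=p_j$ for a good and $x_i=\min_j p_j/u_{ij}$ for a buyer. The pairs $(i,j)$ with $x_j=u_{ij}x_i$ are the arcs of the \textit{equality graph}. An \textit{equilibrium} consists of prices and a money flow $f\ge0$ with the following properties:
\begin{enumerate}
\item Money flows only along arcs of the equality graph.
\item The flow out of buyer $i$ is $e_i$.
\item The flow into good $j$ is $p_j$.
\end{enumerate}
Buyer $i$ then receives $f_{ij}/p_j$ units of good $j$. Equilibrium prices exist and are unique~\cite{EG}. They lie in $[1/(nU),nU]$, because the utility $e_i/x_i$ of a buyer is at most $nU$.

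Devanur et al.~\cite{DPSV} gave the first combinatorial polynomial algorithm, which computes a long sequence of balanced flows in equality networks. Darwish and Mehlhorn~\cite{DM} accelerated it by nearly a factor of $n$, by obtaining each balanced flow from one parametric flow. Ye~\cite{Ye} gave an interior point algorithm. Orlin~\cite{OrlinFisher} obtained a strongly polynomial bound of $O(n^4\log n)$ arithmetic operations, and V\'egh~\cite{Vegh} extended such bounds to a class of convex flow problems.

Shmyrev~\cite{Shmyrev} wrote the market as a convex flow problem, so the almost-linear flow algorithms~\cite{CKLPPS,Det} yield polylogarithmically many bits of the prices in almost quadratic time. An exact price, however, may have on the order of $n\log U$ bits. A method that inspects all $n^2$ pairs for each new bit therefore takes cubic time.

We show that an exact equilibrium can be computed in expected time $O(n^{2.23}\log^{O(1)}U)$, including the cost of arithmetic on long numbers. The algorithm is not strongly polynomial, and it does not become faster on sparse markets.

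High precision is needed for two reasons, and we treat them separately.
\begin{enumerate}
\item Two routes for the money may have almost equal products of utilities. On a short cycle such a near tie is an exact tie, so all near ties can be moved onto $O(n)$ special edges. We resolve them by solving flow problems on sparse random samples of the other arcs. A single potential function bounds the number of unsuccessful samples over all bits together.
\item A group of buyers and goods may have almost equal total budget and total price. After about $R$ bits, only $O(n/R)$ large groups can still cause prices to move. Boolean matrix products compress the rest of the graph.
\end{enumerate}

Several ingredients come from earlier work. Contracting arcs with large flow is the method of~\cite{OrlinFisher,Vegh}. Compression by reachability is used for maximum flows by Orlin~\cite{OrlinMax} and by Dadush et al.~\cite{DOSV}. Our sampling method is related to Clarkson's iterated sampling~\cite{Clarkson} and to Li's sparsification of residual graphs by weights derived from node potentials~\cite{Li}. Its potential function is a variant of Vaidya's volumetric barrier~\cite{Vaidya}. It counts cuts through spanning trees, as Karger does~\cite{Karger}, and detects changed arcs through expanders, as van den Brand et al.\ do~\cite{Matching}.

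Section~\ref{Tools} collects the flow tools. Section~\ref{Log} presents the sampling method. Section~\ref{Market} gives the market algorithm and its analysis.

\section{Network Flow Tools}\label{Tools}
We use a random access machine with words of $O(\log(nU))$ bits. Arithmetic and logarithms with $b$ bits of precision cost $b\log^{O(1)}b$~\cite{Brent}. The notation $\Oh(\cdot)$ hides factors $n^{o(1)}\log^{O(1)}U$. Put $W=(2nU)^{\lceil\log_2n\rceil+2}$, and let $Q$ be the least power of four above $W^{c\log_2 n}$, for a sufficiently large constant $c$. Then $\log Q=\Oh(1)$.

The \textit{height} of a positive rational is the larger of its numerator and denominator. We will often use that
\begin{equation}\label{gap}
\text{a positive rational $\gamma\ne1$ of height at most $h$ has $|\ln\gamma|\ge1/(2h)$.}
\end{equation}
The \textit{inflow} $d_v(f)$ is the flow entering $v$ minus the flow leaving $v$. We rely on the following results.
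\begin{enumerate}
\item[(T1)] A minimum-cost flow problem of size $m=O(n^2\log Q)$ with integer data bounded by $Q^{O(1)}$ can be solved in expected time $\Oh(m)$, including integral optimal node potentials~\cite{CKLPPS,Det,BNW}.
\item[(T2)] A nonnegative flow on $m$ uncapacitated arcs can be changed into one with the same inflows whose support is a forest, using $O(m\log m)$ additions and comparisons~\cite{ST}.
\item[(T3)] A graph is a \textit{$\phi$-expander} if every cut has at least $\phi$ times as many edges as the smaller of the degree sums of its two sides. For some $\phi=n^{-o(1)}$, one can deterministically maintain a partition of the edges of a simple graph on $O(n)$ nodes into $\phi$-expanders, called \textit{pieces}, in amortized time $n^{o(1)}$ per insertion or deletion. Each node lies in $n^{o(1)}$ pieces. Between its creation and its removal, a piece only loses edges~\cite{Sparsifiers,CGLNPS,SW}.
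\item[(T4)] Fix $\kappa\in(0,1]$ and $\omega_\kappa\ge2$ such that the Boolean product of an $n^\kappa\times n$ and an $n\times n$ matrix takes time $n^{\omega_\kappa+o(1)}$. One may take $\kappa=0.8$ and $\omega_\kappa=2.225$~\cite{LU}.
\end{enumerate}

By bit scaling~\cite{Gabow}, (T1) gives a maximum flow with $b$-bit capacities in time $\Oh(mb)$. Indeed, each scaling step sends at most $m$ units, so a residual capacity that reaches $2m$ stays at least $2m$ and need not be stored. The flows of the $b$ steps are added up at the end.

The first lemma is a standard use of piecewise linear approximation.

\begin{lemma}\label{Convex}
Let $\delta\le1$ be a power of two and $\mu=\delta Q^{-9}$. In a graph of size $m=O(n^2)$ without negative cycles, consider minimizing
\[\Theta(f)=\sum_a c_af_a+\sum_v\varphi_v(d_v(f))\]
over flows $f\ge0$ with $d_v(f)$ in given intervals $I_v$, on which $\varphi_v''\ge1/Q$. Assume the following.
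\begin{enumerate}
\item The $c_a$ and the difference quotients of the $\varphi_v$ are at most $\delta Q$ in absolute value, and can be computed to within $\mu/4$ in time $\Oh(1)$.
\item The ends of the intervals and the entries of a given feasible flow are multiples of $\mu$, and are at most $\delta Q$ in absolute value.
\end{enumerate}
Then a feasible flow of multiples of $\mu$, with all inflows within $\delta Q^{-2}$ of the optimal ones, can be found in expected time $\Oh(m)$.
\end{lemma}
\begin{proof}
Some optimal flow is acyclic, so we may give all arcs capacity $\delta Q^2$. By flow integrality, it can be rounded to a feasible flow $f^\circ$ of multiples of $\mu$ while increasing $\Theta$ by at most $\mu\delta Q^3$.

Given the current flow $f$, interpolate each $\varphi_v$ linearly between the ends of $I_v$ and the points $d_v(f)$ and $d_v(f)\pm2^i\mu$, $i\ge0$, that lie in $I_v$. Round all slopes and costs to multiples of $\mu$, and obtain the next flow from (T1).

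The interpolant is at least $\varphi_v$. There is an interpolation point between $d_v((f+f^\circ)/2)$ and $d_v(f^\circ)$. By convexity, the interpolated objective at $(f+f^\circ)/2$ is therefore at most $(\Theta(f)+\Theta(f^\circ))/2$. So each step halves $\Theta(f)-\Theta(f^\circ)$, up to a rounding error of $\mu\delta Q^3$. After $O(\log Q)$ steps, $f$ is within $5\mu\delta Q^3$ of optimal. Since $\varphi_v''\ge1/Q$, each inflow has squared error at most $10\mu\delta Q^4\le\delta^2Q^{-4}$.
\end{proof}

Now let every node $v$ carry a variable $x_v>0$. An arc $(v,w)$ with rational \textit{gain} $\gamma$ stands for the constraint $x_w\ge\gamma x_v$, and a \textit{link} $(v,w)$ stands for $x_w=\gamma x_v$. The gain of an undirected path or cycle is the product of its gains, where backward arcs contribute their reciprocals. The next lemma uses Awerbuch's ball growing~\cite{Awerbuch}.

\begin{lemma}\label{Normal}
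Suppose that a graph has $N$ nodes, and that all its cycles with at most $2\log_2N+3$ arcs have gain one. Then its constraints can be rewritten with at most $2N$ new nodes and links, so that every arc is replaced by an arc of gain one. The gain of each new link is that of a path with at most $\log_2N+1$ arcs. This takes linear time and $O(N)$ multiplications and divisions of gains.
\end{lemma}
\begin{proof}
Choose a node, and let $B_i$ be the undirected ball of radius $i$ around it. Take the least $i$ with $|B_{i+1}|\le2|B_i|$, so that $i\le\log_2N$. For $v\in B_{i+1}$, let $h_v$ be the gain of the breadth-first path to $v$. Add a copy $v'$ and the link $x_v=h_vx_{v'}$.

An arc $(v,w)$ with an end in $B_i$ has gain $h_w/h_v$ by assumption. Replace it by the arc $(v',w')$ of gain one. Then repeat on the graph without $B_i$.
\end{proof}

Finally, suppose that the nodes of a digraph are divided into \textit{terminals} and \textit{leaves}, and that the leaves induce an acyclic graph. To \textit{shortcut} the graph, add the arc $(v,w)$ whenever $v$ or $w$ is a terminal and some path from $v$ to $w$ has only leaves as inner nodes. Then delete all arcs between leaves.

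\begin{lemma}\label{Short}
A graph with $O(n)$ nodes and $k=O(n^\kappa)$ terminals can be shortcut in time $\Oh(n^{\omega_\kappa})$. The result has $O(nk)$ arcs. The path behind any of them can be found in time $\Oh(n)$. For a fixed terminal, the paths leaving it form a tree, and so do the paths from leaves into it.
\end{lemma}
\begin{proof}
Sort the leaves topologically, and append a sink copy of each terminal. Compute the nodes reachable from each terminal recursively: handle the first half, propagate to the second half by one Boolean product, and handle the second half.

A product for blocks of size $h$ splits into $O((n/h)^\kappa)$ products of the shape in (T4). The level with block size $h$ therefore costs $\Oh((n/h)^{1+\kappa}h^{\omega_\kappa})=\Oh(n^{\omega_\kappa})$. Paths from leaves into terminals are symmetric.

To recover a path, walk backwards from its end. Always step to the latest in-neighbour that is reachable from the terminal, or to the terminal itself if there is none. This needs one pass over the order.
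\end{proof}

\section{Minimum-Cost Flows with Logarithmic Costs}\label{Log}
In this section, we are given a simple digraph with at most $N=O(n)$ nodes, together with at most $N$ links. Arcs have cost zero and infinite capacity. A link of gain $\gamma$ carries any amount of flow, at cost $-\ln\gamma$ forwards and $\ln\gamma$ backwards. Let $L\ge1$ be an integer bound on the sum of the binary logarithms of the heights of the gains.

We seek a cheapest flow with prescribed integer inflows $d$. We assume that one exists and that $L,\|d\|_1\le Q^{O(1)}$.

The idea is as follows. We solve the problem with rounded costs on a sample of the arcs. If the optimal potentials are nearly equal across all arcs, then they determine one more bit of the solution. Otherwise, we use them to change a length function on the arcs. Short arcs are favoured in later samples, and very long arcs are deleted.

\subsection{The Algorithm}
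Let $P=Q^{O(1)}$ be a power of two with $P\ge\max(Q,L,N\|d\|_1)$. Put $\beta=\lceil4\log_2N\rceil+3$ and $\theta=1/(100\beta)$. Divide the link costs by a power of two in $[L,2L]$, so that they lie in $[-1,1]$.

Every arc $a$ has a \textit{length} $s_a$, initially one. It is stored in a \textit{class} whose label is a power of $1+\theta$, initially also one. We maintain (T3) for each class, separately for the arcs that go up and that go down in a fixed numbering of the nodes. For a piece $X$, let $s_X$ be the label of its class. Each pair of a piece and one of its nodes has a \textit{counter}, initially zero.

To \textit{check} an arc $a$ in piece $X$, first raise $s_a$ to $P^{-2}$ if it is smaller. Delete $a$ if $s_a>2P$. Otherwise, if $s_a$ and $s_X$ differ by a factor of more than $1+\theta$, move $a$ to the class whose label is nearest to $s_a$ in ratio. Whenever a piece is created, all its arcs are checked.

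We repeat the following iteration until $L+\lceil\log_2(8NL)\rceil$ refinements have been made.
\begin{enumerate}
\item For each piece $X$ and node $v$ of $X$, draw $\Lambda$ independent uniform arcs of $X$ incident to $v$. Here $\Lambda$ is a sufficiently large constant times $\phi^{-2}\log^2P$.
\item Take the sampled arcs and all links. Add a hub, joined to every node in both directions at cost $N$. Round the cost of each direction of each link up to a multiple of $P^{-6}$, with error at most $2P^{-6}$. Use (T1) to find optimal potentials $\psi$ for the inflows $d$, with $\psi=0$ at the hub.

For every arc $a=(v,w)$, write $g_a=\psi_v-\psi_w$ for its reduced cost; thus $g_a\ge0$ on the sample. For every piece $X$, compute a median $z_X$ of the values $\psi_v$, weighted by $\deg_X(v)$.
\item (\textit{Refinement.}) Suppose that $|\psi_v-z_X|\le P^{-2}$ for all $X$ and $v\in X$. Make $\psi$ constant on each connected component of the remaining arcs, by copying its value at one node. Replace the link costs by twice their reduced costs.
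\item (\textit{Stretch.}) Otherwise, choose a power of two $\eta$ with
\[\theta/2<\max_{X,\,v\in X}\eta|\psi_v-z_X|/s_X\le\theta.\]
Add $\eta g_a$ to every length $s_a$, and add $\eta|\psi_v-z_X|/s_X$ to the counter of $(X,v)$. If a counter reaches $\theta$, reset it and check all arcs of $X$ at $v$.
\end{enumerate}
At the end, we use (T1) to return any flow with inflows $d$ on the remaining arcs and the links.

\subsection{Complexity and Correctness Analysis}
Apart from the checks, an iteration takes expected time $\Oh(N)$. To see this, note that a stretch only adds $\eta\psi$ to a vector on the nodes. Any length can be read off from this vector and one offset per arc. The link costs are computed once, to $O(L+\log P)$ bits. We work with their leading $O(\log P)$ bits and bring in one further bit per refinement.

Between two checks of an arc, neither of its two counters is reset. At the start of each iteration we therefore have $|s_a/s_X-1|\le3\theta$ and $P^{-2}/2\le s_a\le3P$. In particular, there are only $\Oh(1)$ classes.

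For the analysis, join a new root to all nodes by edges of length $7P$. Consider the spanning trees $T$ formed by these edges and the remaining arcs, and put
\[Z=\sum_T\prod_{a\in T}s_a^{-\beta}.\]
Draw $T$ with probability proportional to its term, and let $\sigma_a=\Pr[a\in T]$. For an arc $a=(v,w)$ in piece $X$, let
\[\pi_a=\frac1{\deg_X(v)}+\frac1{\deg_X(w)}.\]
In a stretch, put $\rho_a=\eta g_a/s_a$ and $H=\sum_a\sigma_a|\rho_a|$, where the sum is over arcs. Note that $|\rho_a|\le3\theta$. We write $y^-=\max(0,-y)$.

Call $T$ \textit{good} if, for every arc $a$, all edges on the tree path between its ends have length at most $2s_a$. Such paths avoid the root.

\begin{lemma}\label{Trees}
The tree $T$ is good with probability at least $3/4$, and $\sigma_a\le3\phi^{-2}\pi_a$ for every arc. In every stretch, $H=\Omega(\theta\phi/\log n)$.
\end{lemma}
\begin{proof}
Suppose that $b$ is on the tree path of $a$ and $s_b>2s_a$. Exchanging $b$ for $a$ multiplies the weight of the tree by more than $2^\beta$. For fixed $a$ and $b$, the exchange is injective, so this event has probability at most $2^{-\beta}$. A union bound over at most $2N^4$ pairs proves the first claim.

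By Kirchhoff's theorem, $\sigma_a$ is $s_a^{-\beta}$ times the effective resistance between the ends of $a$, for the conductances $s^{-\beta}$. Restricting to the piece $X$ of $a$ only increases this resistance. With unit conductances, the resistance in $X$ is at most $2\phi^{-2}\pi_a$, since the normalized spectral gap is at least $\phi^2/2$ by Cheeger's inequality; see~\cite{LP} for these facts. The conductances in $X$ differ by a factor of less than $3/2$. This proves the second claim.

In a stretch, some piece contains two nodes whose values of $\eta\psi$ differ by more than $\theta s_X/2$. A piece has diameter $O(\phi^{-1}\log n)$, so some arc has $|\rho_a|=\Omega(\theta\phi/\log n)$. For a good tree, summing along the tree path gives $|\rho_a|\le2\sum_{b\in T}|\rho_b|$, the sum being over arcs. Taking expectations gives $H\ge\frac38|\rho_a|$.
\end{proof}

The next lemma says that the decreases of lengths are small compared with the increases.

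\begin{lemma}\label{Sample}
With probability at least $1-P^{-7}$, the sample has the following property. For all potentials with $g_a\ge0$ on the sampled arcs, and all $\eta>0$,
\[\sum_a\pi_a\rho_a^-\le\phi^2H/15.\]
\end{lemma}
\begin{proof}
Call a node set $A$ \textit{closed} if no sampled arc leaves it. Every level set $\{v:\psi_v\le z\}$ is closed. By integrating over $z$, it suffices to show that every closed set satisfies
\begin{equation}\label{cut}
\sum_{a\text{ leaves }A}\pi_a/s_a\le\frac{\phi^2}{15}\sum_{a\text{ leaves or enters }A}\sigma_a/s_a.
\end{equation}

Fix a power of two $\tau$, and let $D(A)$ be the set of arcs that leave $A$ and have length in $(\tau/2,\tau]$. Fix also a good tree $T$. Let $F$ be the forest of its arcs of length at most $2\tau$, and let $j_T(A)$ be the number of arcs of $F$ cut by $A$.

The cut arcs of $F$, each with its end in $A$ marked, determine $D(A)$. Indeed, an arc of length at most $\tau$ has both ends in one component of $F$. Either that component is not cut, or the marks determine the side of each of its nodes. Hence at most $(2N)^j$ sets $D(A)$ arise with $j_T(A)=j$, and $D(A)$ is empty if $j=0$.

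The sample misses a fixed arc set $D$ with probability at most $\exp(-\Lambda\pi(D))$, where $\pi(D)=\sum_{a\in D}\pi_a$. So, except with probability $\sum_{j\ge1}(2N)^jP^{-10j}\le2P^{-9}$,
\[\pi(D(A))\le\frac{10\ln P}{\Lambda}\,j_T(A)\quad\text{for all closed }A.\]
By Markov's inequality, except with probability $8P^{-9}$ this holds for a set of trees of total probability at least $1/2$. Averaging over these trees gives
\[\sum_{a\in D(A)}\frac{\pi_a}{s_a}
\le\frac{40\ln P}{\Lambda\tau}\sum_{\substack{a\text{ cut by }A\\ s_a\le2\tau}}\sigma_a
\le\frac{80\ln P}{\Lambda}\sum_{a\text{ cut by }A}\frac{\sigma_a}{s_a}.\]
Summing over the $O(\log P)$ values of $\tau$ proves~\eqref{cut}.
\end{proof}

\begin{lemma}\label{Work}
As long as all samples have the property of Lemma~\ref{Sample}, there are $\Oh(N)$ stretches, and all checks and updates of pieces together take time $\Oh(N^2)$.
\end{lemma}
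\begin{proof}
By the matrix-tree theorem, $Z$ is the determinant of a positive definite matrix that is linear in the weights $s_a^{-\beta}$. Hence $\ln Z$ is concave in these weights. A stretch therefore changes $\ln Z$ by at most
\[\sum_a\sigma_a\big((1+\rho_a)^{-\beta}-1\big)
\le\beta\sum_a\sigma_a\Big(-\rho_a+\frac{|\rho_a|}{10}\Big)
=\beta\Big(-\frac{9H}{10}+2\sum_a\sigma_a\rho_a^-\Big)\le-\frac{\beta H}2.\]
The first inequality uses $|\rho_a|\le3\theta$. The last uses $\sum_a\sigma_a\rho_a^-\le H/5$, which follows from Lemmas~\ref{Trees} and~\ref{Sample}.

Checks never increase $Z$. Initially $Z\le(N^2+N)^N$, and the star at the root shows that always $Z\ge(7P)^{-\beta N}$. So the sum of $H$ over all stretches is $O(N\log P)$. By Lemma~\ref{Trees}, the number of stretches is $O(N\phi^{-1}\log^2n\log P)=\Oh(N)$. It is also at most $P$.

Since $\pi_a\ge1/N$, Lemma~\ref{Sample} gives $\sum_a\rho_a^-\le NH$. The total decrease of the numbers $\ln s_a$ is thus $\Oh(N^2)$. Each of them stays in an interval of length $O(\log P)$, so their total variation is $\Oh(N^2)$ as well.

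An arc changes class only after $\ln s_a$ has changed by $\Omega(\theta)$. Hence (T3) receives $\Oh(N^2)$ updates. Its running time also pays for the checks in new pieces.

Finally, applying the expansion of $X$ to the level sets of $\psi$ gives
\[\sum_{v\in X}\deg_X(v)|\psi_v-z_X|\le\phi^{-1}\sum_{a\in X}|g_a|.\]
Degrees in a piece never increase. The number of checks caused by counters is therefore $O(1/(\theta\phi))$ times the total variation.
\end{proof}

\begin{theorem}\label{LogFlow}
Under the assumptions of this section, the algorithm returns an exactly optimal flow with probability at least $1-1/Q$. If it is stopped when it exceeds the bounds of Lemma~\ref{Work}, its expected time is $\Oh(N(N+L))$.
\end{theorem}
\begin{proof}
The time bound follows from the discussion above. By a union bound, we may assume that all samples have the property of Lemma~\ref{Sample}.

Fix an optimal flow $f^*$ whose support is a forest. It is integral, and $\|f^*\|_1\le N\|d\|_1\le P$. We show that none of its arcs is deleted.

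As long as this holds, $f^*$ is optimal for the current costs, which differ from the original ones only by potentials and scaling. It stays optimal when the hub is added, since a simple residual path costs at least $-N$. So the optimal value in step~2 is at least the current cost of $f^*$.

By duality, the reduced cost of $f^*$ with respect to the rounded costs equals its rounded cost minus that optimal value. It is thus at most $2P^{-6}\|f^*\|_1$. Both directions of every link have nonnegative rounded reduced cost. Summing over arcs only, we get
\[\sum_af^*_ag_a\le2P^{-5}.\]

In a stretch, $\eta\le P^3$, so the stretch increases $\sum_af_a^*s_a$ by at most $2P^{-2}$. The subsequent raising of lengths adds at most $P^{-1}$. There are at most $P$ stretches, and hence always $\sum_af^*_as_a\le P+2<2P$. Since $f^*$ is integral, no arc in its support ever has length above $2P$.

Before $\psi$ is modified in a refinement, each link has true reduced cost of absolute value at most $2P^{-6}$. The modification changes each $\psi_v$ by at most $2NP^{-2}$. So the doubled link costs again lie in $[-1,1]$, and the remaining arcs still have cost zero.

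After the last refinement, every simple undirected cycle of remaining arcs and links thus has original cost of absolute value less than $2^{-L-1}$. This cost is the logarithm of a rational of height at most $2^L$, so it is zero by~\eqref{gap}. All remaining flows with inflows $d$ therefore have the same cost as $f^*$.
\end{proof}

\section{Improved Algorithm for Equilibrium Computation}\label{Market}
An \textit{instance} consists of nodes with coefficients $q_v,e_v\ge0$, links, and arcs of gain one. It asks to minimize
\begin{equation}\label{dual}
\sum_v(q_vx_v-e_v\ln x_v)
\end{equation}
subject to the constraints of its arcs and links. In the variables $\ln x_v$, this is a convex program with linear constraints.

A feasible $x^*$ is optimal exactly when some flow on links and tight arcs has the inflows $d^*_v=q_vx^*_v-e_v$. For the market, take $q_i=0$ for buyers, $q_j=1$ and $e_j=0$ for goods, and arcs $(i,j)$ of gain $u_{ij}$. The optimality condition is then the definition of an equilibrium. Step~1 below turns the gains into ones.

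To \textit{contract} a tight arc is to identify its ends and add their coefficients. We remove loops and repeated arcs. A \textit{cluster} is a connected component of the links. The links fix $x$ on a cluster $K$ up to a common factor. Its \textit{natural values} $\hat x$ are the choice with $\sum_{v\in K}q_v\hat x_v=e(K)$, where $e(K)=\sum_{v\in K}e_v$. Writing $x^*=t_K\hat x$ on $K$, we have
\[d^*(K)=e(K)(t_K-1).\]

For $\delta\le1/Q$, an instance is \textit{$\delta$-accurate} if $|d^*(K)|\le\delta e(K)$ for all clusters. Then every cluster contains a buyer and a good, the natural values exist, and the optimum is unique. Merging clusters preserves accuracy.

In a $\delta$-accurate instance, compute the numbers $\ln\hat x_v$ to within $\delta Q^{-10}$, sort them, and split the list at gaps larger than $3\delta$. An arc is \textit{near} if both its ends are in the same part. Since $|t_K-1|\le\delta$, all arcs that are tight at $x^*$ are near, and $\hat x$ satisfies all arcs that are not near.

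\subsection{The Algorithm}
Let $R_0=\lceil n^{1-\kappa}\rceil$. The algorithm has four steps.
\begin{enumerate}
\item Approximate the prices by applying Lemma~\ref{Convex}, with $\delta=1$, to Shmyrev's program. It has $c_{ij}=-\ln u_{ij}$, fixed inflow $-e_i$ at buyer $i$, and $\varphi_j'(y)=\ln y$ on $[1/Q,Q]$ at good $j$. In the starting flow, each buyer sends $1/Q$ along each of its arcs and the rest along one arc.

Let $\tilde x$ be the values of goods and buyers at the resulting prices. Keep only the pairs with $\tilde x_j\le(1+5/Q)u_{ij}\tilde x_i$. Apply Lemma~\ref{Normal} to obtain the \textit{base instance}, which has at most $6n$ nodes.
\item Run $R_0$ phases on the base instance.
\item For $R=R_0,2R_0,4R_0,\dots$, the base instance is $Q^{-R}$-accurate. If no cluster has more than $R$ nodes, take $x^*=\hat x$ and go to step~4. Otherwise, compress the instance and run $R$ phases on the result. Then contract in the base instance the arcs and paths behind all contractions made during the compression and these phases.
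\item Compute a money flow in the equality graph by Lemma~\ref{Allocation}.
\end{enumerate}

A \textit{phase} improves the accuracy from $\delta$ to $\delta/Q$; the first phase has $\delta=1$. Compressed instances have terminals and leaves. In the base instance, all nodes count as terminals.
\begin{enumerate}
\item[(P1)] Apply Lemma~\ref{Convex} to the graph of clusters and near arcs, starting from the zero flow. Give $(v,w)$ the cost $\ln(\hat x_w/\hat x_v)$, and take $\varphi_K'(y)=\ln(1+y/e(K))$ for $|y|\le2\delta e(K)$. In the first phase, use Shmyrev's program on the kept pairs instead.
\item[(P2)] Call a leaf \textit{idle} if its inflow has absolute value at most $2\delta Q^{-2}$, and \textit{active} otherwise. Reduce flows at the idle leaves until their inflows are zero. Let $\tilde d$ be the resulting inflows, each placed at one node of its cluster.
\item[(P3)] Omit the idle leaves. Use Theorem~\ref{LogFlow}, in units of $\delta Q^{-9}$, to find a cheapest flow with inflows $\tilde d$.
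\item[(P4)] Contract all arcs on which this flow exceeds $\delta Q^{-3/2}$.
\end{enumerate}

To \textit{compress} a $Q^{-R}$-accurate base instance, proceed as follows.
\begin{enumerate}
\item[(C1)] Keep only the near arcs, and one spanning tree of links in each cluster.
\item[(C2)] Turn each cluster with at most $R$ nodes into one \textit{leaf}, whose variable is $x_v/\hat x_v$. Cut the tree of every other cluster into subtrees of depth at most $R$, by repeatedly cutting off the subtree of the $R$-th ancestor of a deepest node. Turn each subtree into one \textit{terminal}, whose variable is that of its root. Rewrite~\eqref{dual} and all constraints in the new variables.
\item[(C3)] Make all gains of arcs equal to one again, as shown in Lemma~\ref{Compress}. The nodes added for this are terminals.
\item[(C4)] Contract the strongly connected components of the leaves, and shortcut the graph.
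\end{enumerate}

\subsection{Complexity and Correctness Analysis}
In step~1, the prices have relative error at most $1/Q$. So all equality arcs are kept, and the equilibrium prices do not change. A cycle of $O(\log n)$ kept arcs has gain $1\pm O(\log n)/Q$ and height $U^{O(\log n)}$. By~\eqref{gap} its gain is one, so Lemma~\ref{Normal} applies. The links of the base instance have height at most $W$, and the step takes expected time $\Oh(n^2)$.

\begin{lemma}\label{Compress}
Let the base instance be $Q^{-R}$-accurate, where $R_0\le R=O(n)$. If no cluster has more than $R$ nodes, then $\hat x=x^*$. Otherwise, compression takes time $\Oh(n^{\omega_\kappa})$ and gives a $Q^{-R}$-accurate instance with the same optimum. This instance has $O(n/R)$ terminals and links, and $O(n^2/R)$ arcs. The gain of each link has $\Oh(R)$ bits.
\end{lemma}
\begin{proof}
The natural values have $\Oh(n)$ bits, so they and the near arcs are found in time $\Oh(n^2)$. All but one of the subtrees of a large cluster have more than $R$ nodes. Hence (C2) creates $O(n/R)$ terminals.

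Each old variable is $\alpha_v$ times a new variable, and $\alpha_v$ has height at most $W^{2R}$. In a terminal, $\alpha_v$ is the gain of a path of at most $R$ links. In a leaf, the links have a solution $y$ in positive integers at most $W^R$, and $\alpha_v=\hat x_v=y_ve(K)/\sum_wq_wy_w$.

After (C2), each arc therefore has a gain of height at most $W^{4R}$. Since the arc is near, this gain is within a factor $1\pm O(nQ^{-R})$ of the ratio of the natural values of its ends. Leaves have natural value one. By~\eqref{gap} and the choice of $Q$, the following statements hold exactly:
\begin{enumerate}
\item Every arc between leaves has gain one.
\item All arcs from a fixed terminal to leaves have the same gain, and so do all arcs from leaves to it.
\item Every cycle with at most $2\log_2(6n)+3$ arcs has gain one. In particular, loops are redundant and parallel arcs have equal gains.
\end{enumerate}
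If there are no terminals, statement~1 shows that $\hat x$ is feasible. It is then optimal, since it minimizes~\eqref{dual} subject to the links alone.

Otherwise we carry out (C3). By statement~2, two linked copies of each terminal make the gains of its arcs to and from leaves equal to one. By statement~3, Lemma~\ref{Normal} does the same for the arcs between terminals. Only $O(n/R)$ gains are ever evaluated. Lemma~\ref{Short} now gives the bounds on size and time.

It remains to justify deleting the arcs between leaves; every other change clearly preserves the optimum. The objective of a leaf is a positive multiple of $x_v-\ln x_v$, up to a constant. In the optimum of the compressed instance, $x_v$ is therefore the point of $[\ell_v,h_v]$ nearest to one. Here $\ell_v$ is the largest value of a terminal with an arc to $v$, or zero if there is none. Similarly, $h_v$ is the smallest value of a terminal with an arc from $v$, or infinity.

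For a deleted arc $(v,w)$, the shortcuts ensure $\ell_v\le\ell_w$ and $h_v\le h_w$. Hence $x_v\le x_w$, and the deleted constraint holds.
\end{proof}

\begin{lemma}\label{Phase}
If (P3) succeeds, a phase contracts only arcs that are tight at $x^*$. Afterwards $|d^*(K)|\le\delta/Q$ for every cluster, and the instance is $(\delta/Q)$-accurate.
\end{lemma}
\begin{proof}
Let $f^*$ be a flow on links and tight arcs with inflows $d^*$. It is optimal in (P1), since $\varphi_K'(d^*(K))=\ln t_K$ and so the marginal cost of $(v,w)$ is $\ln(x_w^*/x_v^*)$. In the first phase, the potentials $\ln x^*$ show the same. Hence (P1) finds each $d^*(K)$ to within $\delta Q^{-2}$. Leaves are not adjacent, so (P2) can treat them independently, and
\[\sum_K|\tilde d(K)-d^*(K)|=O(n\delta Q^{-2})\le\delta Q^{-3/2}.\]

A path from a terminal through a leaf to another terminal can be replaced by a direct arc. This holds after (C4), and it is preserved by contractions, where a merged node counts as a terminal. Omitting the idle leaves thus affects neither feasibility nor the optimal cost. So the flow $f$ from (P3) is optimal in the whole instance.

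With the potentials $\ln x^*$, links and tight arcs have reduced cost zero, and all other arcs have positive reduced cost. In the graph of clusters, decompose $f-f^*$ conformally into cycles and paths. The paths have total value at most $\delta Q^{-3/2}$.

An arc that is not tight has $f^*_a=0$, so it is only traversed forwards. A cycle through it would have positive cost and could be subtracted from $f$, which is impossible. Such an arc therefore carries at most $\delta Q^{-3/2}$ and is not contracted.

After (P4), each cluster has $|d^*(K)|=O(n^2\delta Q^{-3/2})\le\delta/Q<1/(nU)$. It thus contains a buyer and a good, and $e(K)\ge1$.
\end{proof}

The last step of the algorithm is a flow problem with very long capacities. The same compression applies to it.

\begin{lemma}\label{Allocation}
Given the equilibrium prices and their equality graph, an exact money flow can be computed in expected time $\Oh(n^2R_0+n^{\omega_\kappa})$.
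\end{lemma}
\begin{proof}
We work in the equality graph of the market, where $d_i^*=-e_i$ and $d_j^*=p_j$. For $R=R_0,2R_0,\dots$, we maintain a flow $f\ge0$ of multiples of $Q^{-2R-1}$. Its support is a forest, and its \textit{error} $\|d(f)-d^*\|_1$ is at most $Q^{-2R}$. For $R=R_0$, bit scaling and (T2) give such a flow in time $\Oh(n^2R_0)$.

To double $R$, choose $r\in\{R,\dots,2R-1\}$ such that at most $2n/R$ arcs have flow in $(Q^{-r-1},Q^{-r}]$. Call these arcs \textit{medium}, and call arcs with more flow \textit{heavy}. Set all other flows to zero. The error is then at most $E=5nQ^{-r-1}$.

Add the reverse of each heavy arc, and shrink the strongly connected components to single nodes. Call such a node a terminal if it contains an end of a medium arc or a tree of heavy arcs with more than $R$ nodes. Call it a leaf otherwise. There are $O(n/R)$ terminals.

Every maximal tree $K$ of heavy arcs has $|d^*(K)|\le3nQ^{-R}$, so it is not a single node. Regarding its arcs as links, we get $|t_K-1|\le3nQ^{-R}$. If an equality arc joins two such trees with at most $R$ nodes each, then $t_K/t_{K'}$ has height $W^{O(R)}$, as in Lemma~\ref{Compress}. So $t_K=t_{K'}$ by~\eqref{gap}.

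No flow crosses the boundary of a leaf. The missing inflow of a leaf therefore has the sign of $t_K-1$, and adjacent leaves have the same sign.

The flow $f$ can be corrected exactly along residual paths of total value at most $E$. Each path joins nodes whose missing inflows have opposite signs, so each path meets a terminal. The correction thus remains feasible in the shortcut graph, once we add the reversed medium arcs with capacities $\min(f_a,E)$. This graph has $O(n^2/R)$ arcs. Bit scaling, in units of $Q^{-4R-1}$, finds a correction with error at most $Q^{-4R}$ in time $\Oh(n^2)$.

Apply (T2) to the uncapacitated arcs of the correction, leaving $O(n)$ arcs with flow $O(nE)$ each. Expand the shortcuts by Lemma~\ref{Short}. This needs only $O(n)$ long additions per terminal, because its paths form two trees. Inside each strongly connected component, route the imbalances through one node, along an in-tree and an out-tree.

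No flow changes by more than $n^{O(1)}E\le Q^{-r}$, so the heavy arcs stay nonnegative. The new flow has $O(n+n^2/R)$ positive entries of $\Oh(R)$ bits. Hence (T2) restores a forest in time $\Oh(n^2)$.

Stop when $R\ge2n$. In each component of the equality graph, total price equals total budget. The prices in it therefore have a common denominator of at most $nU^{2n}$. So a sum of entries of $d^*$ within a component is either zero or larger in absolute value than the error.

It follows that $d^*$ sums to zero on each tree of the support of $f$. The unique flow on this forest with inflows $d^*$ has such sums as its entries. It differs from $f$ by at most the error, so it is nonnegative. It is computed in time $\Oh(n^2)$.
\end{proof}

\begin{theorem}\label{Main}
Consider a linear Fisher market with at most $n$ buyers and $n$ goods, and with integer utilities and budgets at most $U$. For $\kappa$ and $\omega_\kappa$ as in (T4), exact equilibrium prices and an exact equilibrium allocation can be computed in expected time
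\[\big(n^{3-\kappa}+n^{\omega_\kappa}\big)\,n^{o(1)}\log^{O(1)}U.\]
In particular, expected time $O(n^{2.23}\log^{O(1)}U)$ suffices. If the matrix multiplication exponent is two, then $n^{2+o(1)}\log^{O(1)}U$ suffices.
\end{theorem}
\begin{proof}
Suppose first that all calls of (P3) succeed. If a shortcut is tight, then so is every arc on its path. So step~3 contracts only tight arcs of the base instance. Its new clusters correspond to unions of clusters of the compressed instance. By Lemmas~\ref{Compress} and~\ref{Phase}, the base instance is thus $Q^{-R}$-accurate at the start of each round.

Step~3 therefore ends with the exact optimum, at the latest when $R\ge6n$. Sorting the $O(n)$ values of the base instance gives the equality graph in time $\Oh(n^2)$. Lemma~\ref{Allocation} then gives the money flow.

We turn to the running time. In every call of (P3), we have $L=\Oh(n)$. A phase on the base instance thus takes time $\Oh(n^2)$, and step~2 takes time $\Oh(n^{3-\kappa})$.

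In a phase of round $R$, long numbers occur only at the $O(n/R)$ terminals. Their coefficients and natural values are obtained from sums, products and quotients of positive numbers. So $\Oh(R)$ significant bits suffice, at a total cost of $\Oh(n)$. In each part of the sorted list of the $\ln\hat x_v$, we subtract the first value. The cost of each near arc is then a difference of two numbers with $O(\log Q)$ significant bits. Hence (P1), (P2) and (P4) take time $\Oh(n^2/R)$.

With $A$ active leaves, (P3) has $N=O(n/R+A)$ and takes time $\Oh(n^2/R+nA)$. An active leaf has $|d^*_v|>\delta Q^{-2}$. By Lemma~\ref{Phase}, it is merged into a terminal by the end of the next phase. So each leaf is active at most twice, and the $R$ phases of the round together take time $\Oh(n^2)$.

Compression takes time $\Oh(n^{\omega_\kappa})$, and expanding the $O(n)$ contractions takes time $\Oh(n^2)$. There are $O(\log n)$ rounds. Together with Lemma~\ref{Allocation}, this gives the stated bound. The two special cases are $\kappa=0.8$ and $\kappa=1$.

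There are $O(n)$ calls of (P3), each failing with probability at most $1/Q$. The output can be verified in time $\Oh(n^2)$, by sorting the values of the base instance, testing its links, and testing the flow on its $O(n)$ arcs. This suffices because step~1 preserves the unique equilibrium prices. We restart whenever the verification fails or a run exceeds a constant multiple of the time bound. The output is then always correct, and the expected number of runs is constant.
\end{proof}

\end{document}
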